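# Minimax Rates and Root-$n$ Inference in Semiparametric Functional Multistate Models under Interval Censoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** Functional multistate models relate an imaging biomarker to a disease process whose state is recorded only at examinations. For this model, Qi, Kang and Gu (2026) gave a single convergence bound, slower than $n^{-1/4}$, for all parameters together. We determine the optimal rate for each parameter. Suppose that the covariance eigenvalues are of order $l^{-a_1}$ and the principal component coefficients of the imaging effects are $O(l^{-a_2})$. We construct estimators that are root-$n$ asymptotically normal for the scalar parameters, converge at rate $n^{-1/3}$ for the cumulative baseline intensities, and converge at rate $n^{-(2a_2-1)/(2a_1+4a_2)}$ for the imaging effects. All three rates are minimax, and the estimators use neither $a_1$ nor $a_2$. No eigenvalue gaps or smoothness of the baseline intensities are required. The main device is a one-step correction in which commutators of the transition generators enter as additional nuisance directions.

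## 1. Introduction

Cohort studies of Alzheimer's disease follow participants from normal cognition through mild impairment to dementia. The diagnosis is updated only at clinic visits, so no transition time is seen exactly. Investigators want confidence intervals for the effects of scalar risk factors, along with an accurate picture of how a baseline brain image affects each transition.

Optimal rates are known in simpler functional regressions. Hall and Horowitz (2007) found the minimax rate for the slope in the linear model, and Dou, Pollard and Zhou (2012) extended it to exponential families. Qu, Wang and Wang (2016) and Kong et al. (2018) studied right-censored survival times. For a single interval-censored event, Lou, Du and Sun (2026) and Lou et al. (2026) developed sieve methods with functional covariates; the latter obtain root-$n$ normality under smoothness conditions on the baseline. Gu et al. (2024) treated interval-censored multistate data with finitely many covariates.

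Qi, Kang and Gu (2026), henceforth QKG, introduced the model that combines a functional covariate, a shared random effect and an intermittently observed multistate process. Their Theorem 1 is, to our knowledge, the only rate result for it. For a pseudo likelihood estimator with $r_n$ principal components, it bounds the total error in the scalar parameter $\theta$, the functional coefficients $\beta$ and the cumulative baseline intensities $H$ by
$$
O_p\big(r_n^{a_1/2+3/4+\epsilon}n^{-1/4}+r_n^{-a_2/2+\epsilon}\big).\tag{1}
$$
No choice of $r_n$ makes this smaller than $n^{-a_2/(4a_1+4a_2+6)}$.

We replace (1) by three separate rates, attained by a new estimator and matched by lower bounds.

| Parameter | Minimax rate | Rate when $a_1=a_2=2$ | Best case of (1) when $a_1=a_2=2$ |
|---|---|---|---|
| $\theta$ | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/11}$ |
| $H$ | $n^{-1/3}$ | $n^{-1/3}$ | $n^{-1/11}$ |
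| $\beta$ | $n^{-(2a_2-1)/(2a_1+4a_2)}$ | $n^{-1/4}$ | $n^{-1/11}$ |

The analysis gives three further results. First, Wald inference for $\theta$ is valid, including for the random-effect variance. Second, the truncation number can be selected from the data with no loss in rate. Third, identifiability and nonsingular information, which QKG assume, are proved for a class of transition graphs that contains the Alzheimer's disease model. Section 4 compares the two sets of conditions.

Several ingredients come from earlier work. Sample-split one-step estimation is classical (Schick, 1986), as are Riesz representers in sieve estimation (Shen, 1997). Fitting many principal components and retaining a few is the approach of Dou, Pollard and Zhou (2012). Our selection rule follows Goldenshluger and Lepski (2011), and our gap-free treatment of principal components is in the spirit of Blanchard and Mücke (2018) and Hucker and Wahl (2022). The identification argument adapts ideas of Elbers and Ridder (1982) and Honoré (1993).

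## 2. Motivation

### 2.1. Limits of a joint bound

Under interval censoring, a baseline with a bounded derivative is typically estimable only at rate $n^{-1/3}$ (Groeneboom and Wellner, 1992). A joint error bound passes this rate on to every parameter. The usual remedy is to linearize the model and project out the baseline directions. This succeeds when the linearization error is of higher order than the baseline error.

### 2.2. The order of unobserved transitions

That requirement fails in multistate models. Consider the chain $1\to2\to3$ without covariates or random effect, with $H_{12}(t)=t+\Delta_1(t)$ and $H_{23}(t)=t+\Delta_2(t)$. Starting from state 1, the probability of occupying state 2 at time $t$ is
$$
\exp\{-t-\Delta_2(t)\}\int_0^t\exp\{\Delta_2(v)-\Delta_1(v)\}\{1+\Delta_1'(v)\}\,dv .
$$
Take $\Delta_1(t)=(\epsilon/2)\sin(t/\epsilon)$ and $\Delta_2(t)=(\epsilon/2)\{\cos(t/\epsilon)-1\}$. After the constant and linear terms are removed, the remainder is
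$$
\exp(-t)\int_0^t\Delta_2\,d\Delta_1+O(\epsilon^2)=\exp(-t)\,\epsilon t/8+O(\epsilon^2).
$$
It has the same order as the perturbation itself.

The cause is that the generators of the two transitions do not commute. Such area terms are familiar in the theory of differential equations (Magnus, 1954; Lyons, 1998). We treat them as additional unknown functions and project them out together with the baselines.

## 3. Methods

### 3.1. Model setup

The states are $1,\dots,K$, and the feasible transitions form a set $\mathcal D\subset\{(j,k):j<k\}$. A state is *transient* if some transition leaves it and *absorbing* otherwise. A subject has covariates $x=(X,M)$, where $X(t)$ is a vector process on $[0,\tau]$ and $M\in L_2(\mathcal V)$, and a latent variable $\zeta\sim N(0,1)$. In the model of QKG, transition $e\in\mathcal D$ has conditional intensity
$$
h_e(t)\,w_e(t)\,z,\qquad w_e(t)=\exp\{\gamma_e^{\mathrm T}X(t)+\langle\beta_e,M\rangle\},\qquad z=\exp(\sigma\zeta).\tag{2}
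$$
Write $\theta=(\{\gamma_e\},\sigma)$, $H_e(t)=\int_0^th_e$ and $\vartheta=(\theta,\beta,H)$. Results for $\sigma^2$ follow from those for $\sigma$ by the delta method.

For a constant $B\ge2$, the parameter space $\mathcal A$ is defined by
$$
|\gamma_e|\le B,\qquad B^{-1}\le\sigma\le B,\qquad\|\beta_e\|_{L_2}\le B,\qquad0\le h_e\le B .
$$
The remark at the end of Section S.3 shows how to choose $B$ from the data.

Throughout, $|\cdot|$ is the Euclidean norm, and norms of collections indexed by $e$ are root sums of squares. We observe $n=3n_0$ independent subjects and divide them into three folds of size $n_0$.

### 3.2. Functional principal component analysis

As in the theory of QKG, $M$ is centered. Its covariance operator $\Sigma$ has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and eigenfunctions $\phi_l$. Put $\|g\|_\Sigma^2=E\langle g,M\rangle^2$.

Let $\hat\Sigma$ be the average of $M_i\otimes M_i$ over the first fold, with eigenpairs $(\hat\lambda_l,\hat\phi_l)$. Let $\hat\Pi_r$ be the orthogonal projection onto $\hat{\mathcal S}_r=\mathrm{span}(\hat\phi_1,\dots,\hat\phi_r)$. We use the sequences
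$$
r_0=\lceil n^{1/3}/\log n\rceil,\qquad R=\lceil n^{1/2}/\log n\rceil,\qquad m=\lceil n^{1/2}\log n\rceil,\qquad\rho=n^{-2/5}.
$$

### 3.3. Intermittent observation and a pilot estimator

States $S_0,\dots,S_Q$ are recorded at times $0=\tau_0<\dots<\tau_Q\le\tau$. Put $Z=(x,S_0,Q,\tau_1,\dots,\tau_Q)$. We assume that $\zeta$ is independent of $Z$. Given $(Z,\zeta)$, the disease process is Markov with intensities (2) and starts at $S_0$. Let $\nu$ be Lebesgue measure on $(0,\tau]$, with a unit mass added at $\tau$ if the design has a closing visit there.

For $e=(j,k)$, let $G_e$ be the $K\times K$ matrix with $1$ in position $(j,k)$, $-1$ in position $(j,j)$ and zeros elsewhere. Put $V_e(t)=zw_e(t)G_e$. The conditional transition matrix solves
$$
\partial_tP(s,t)=P(s,t)\sum_eh_e(t)V_e(t),\qquad P(s,s)=I.
$$
Let $Y\in\mathbb R^{K^Q}$ be the indicator vector of the history $(S_1,\dots,S_Q)$. Its conditional mean $p_\vartheta=E(Y\mid Z)$ has coordinates
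$$
p_\vartheta(y)=E_\zeta\prod_{q=1}^QP(\tau_{q-1},\tau_q)^{(y_{q-1},y_q)},\qquad y_0=S_0 .
$$

Let $\mathcal A_n\subset\mathcal A$ consist of the parameters with $\beta_e\in\hat{\mathcal S}_{r_0}$ and with $h_e$ constant on each of $\lceil n^{1/3}\rceil$ equal cells. The pilot estimator $\tilde\vartheta=(\tilde\theta,\tilde\beta,\tilde H)$ minimizes the Brier score $\sum_i|Y_i-p_\vartheta(Z_i)|^2$ of the second fold over $\mathcal A_n$.

### 3.4. Commutator-augmented one-step estimation

A *direction* is a tuple $u=(\alpha,g,f,\kappa)$ with the following components:

- $\alpha=(\{\dot\gamma_e\},\dot\sigma)$ perturbs $\theta$;
- $g_e\in L_2(\mathcal V)$ perturbs $\beta_e$;
- $f_e\in L_2(\nu)$, with the convention $f_e(0)=0$, perturbs $H_e$;
- $\kappa_{ee'}\in L_2[0,\tau]$, for $e,e'\in\mathcal D$, represents the area terms.

Put
$$
\mathrm{pen}(u)=\|f\|_\nu^2+\|\kappa\|_{L_2}^2,\qquad\|u\|^2=|\alpha|^2+\|g\|_\Sigma^2+\mathrm{pen}(u).
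$$
With $\eta_e(v)=\dot\gamma_e^{\mathrm T}X(v)+\langle g_e,M\rangle$ and $[V,V^*]=VV^*-V^*V$, define
$$
\begin{aligned}
D(s,t)={}&\sum_e\{P(s,t)V_e(t)f_e(t)-V_e(s)P(s,t)f_e(s)\}\\
&+\int_s^tP(s,v)\Big(\sum_e\{(\eta_e+\dot\sigma\zeta)h_eV_e-f_eV_e'\}+\sum_{e,e'}\kappa_{ee'}[V_e,V_{e'}]\Big)(v)\,P(v,t)\,dv,
\end{aligned}\tag{3}
$$
where $V_e'$ is the time derivative. The augmented derivative of $p_\vartheta$ is
$$
(J_\vartheta u)(y)=E_\zeta\sum_qD(\tau_{q-1},\tau_q)^{(y_{q-1},y_q)}\prod_{q'\ne q}P(\tau_{q'-1},\tau_{q'})^{(y_{q'-1},y_{q'})}.
$$

Let $\mathcal U_n$ be the finite-dimensional space of directions with $g_e\in\hat{\mathcal S}_R$ and with $f,\kappa$ constant on each of $m$ equal cells of $(0,\tau]$. Write $\tilde J=J_{\tilde\vartheta}$, and let $\mathbb P_n$ denote the average over the third fold. The correction is the ridge regression
$$
\hat u=(\hat\alpha,\hat g,\hat f,\hat\kappa)=\arg\min_{u\in\mathcal U_n}\Big\{\mathbb P_n|Y-p_{\tilde\vartheta}-\tilde Ju|^2+\rho\,\mathrm{pen}(u)\Big\}.\tag{4}
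$$
Set $\check\theta=\tilde\theta+\hat\alpha$ and $\check\beta=\tilde\beta+\hat g$.

Define the quadratic form $\hat\Gamma(u)=\mathbb P_n|\tilde Ju|^2+\rho\,\mathrm{pen}(u)$. Viewing $\hat\Gamma$ and $\tilde J$ as matrices on $\mathcal U_n$, let $\check\Omega$ be the $\alpha$-block of
$$
\hat\Gamma^{-1}\,\mathbb P_n\{\tilde J^{\mathrm T}(Y-p_{\tilde\vartheta})\}^{\otimes2}\,\hat\Gamma^{-1}.
$$
The matrix $\hat\Gamma$ is invertible with probability tending to one. Otherwise the estimators may be defined arbitrarily.

### 3.5. Choice of the truncation number

For $1\le r\le R$, put
$$
\hat\omega_r=\max_{0\ne u\in\mathcal U_n}\frac{\|\hat\Pi_rg\|_{L_2}^2}{\hat\Gamma(u)},\qquad
\hat s_r=2\Big(\frac{|\mathcal D|\,r\,\hat\omega_r}{n_0}\Big)^{1/2},\qquad
\hat b_r=\max_{r\le r'\le R}\big\{\|(\hat\Pi_{r'}-\hat\Pi_r)\check\beta\|_{L_2}-\hat s_{r'}\big\}_+ .
$$
Let $\hat r$ minimize $\hat b_r+\hat s_r$.

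Finally, rotate the roles of the folds cyclically. The estimators $\hat\theta$, $\hat\Omega$, $\hat H$, $\hat\beta^{(r)}$ and $\hat\beta$ are the averages over the three rotations of $\check\theta$, $\check\Omega$, $\tilde H$, $\hat\Pi_r\check\beta$ and $\hat\Pi_{\hat r}\check\beta$, respectively.

## 4. Asymptotic theory

Let $\vartheta_0=(\theta_0,\beta_0,H_0)$ be the true value. For a constant $C_1\ge2$, which the estimators do not use, define
$$
\mathcal F=\Big\{\vartheta\in\mathcal A:\ h_e\ge C_1^{-1},\ \ \beta_e=\sum_l\beta_{el}\phi_l,\ \ |\beta_{el}|\le C_1l^{-a_2}\Big\}.
$$

**Theorem 1.** *Under Conditions 1–5 in Section S.1, the following hold.*

*(a) $n^{1/2}(\hat\theta-\theta_0)\to N(0,\Omega)$ in distribution, where $\Omega$ is positive definite, and $\hat\Omega\to\Omega$ in probability.*

*(b) $\|\hat H-H_0\|_{L_2}=O_p(n^{-1/3})$.*

*(c) For every sequence $r_n\to\infty$ with $r_n\le R$,*
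$$
\|\hat\beta^{(r_n)}-\beta_0\|_{L_2}=O_p\big(r_n^{(a_1+1)/2}n^{-1/2}+r_n^{1/2-a_2}\big).
$$

*(d) $\|\hat\beta-\beta_0\|_{L_2}=O_p\big(n^{-(2a_2-1)/(2a_1+4a_2)}\big)$.*

*If Condition 5 holds throughout $\mathcal F$ with a common constant, then (b)–(d) and the bound $|\hat\theta-\theta_0|=O_p(n^{-1/2})$ are uniform over $\mathcal F$.*

The theorem allows $a_1>1$, $a_2>1/2$ and $a_1+2a_2>3$. This contains the range $a_1>1$, $a_2\ge1$ of QKG. For every truncation sequence they permit, each term in (c) is of smaller order than the corresponding term in (1). The next theorem shows that the three rates are optimal.

**Theorem 2.** *Fix any law of $Z$ satisfying Conditions 1, 3 and 4, and let $a_2>1/2$. There is $c>0$ such that, for all large $n$, every estimator $(\bar\theta,\bar\beta,\bar H)$ satisfies*
$$
\sup_{\vartheta\in\mathcal F}\Pr_\vartheta\big(|\bar\theta-\theta|\ge cn^{-1/2}\big)\ge\tfrac15,\qquad
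\sup_{\vartheta\in\mathcal F}\Pr_\vartheta\big(\|\bar\beta-\beta\|_{L_2}\ge cn^{-\frac{2a_2-1}{2a_1+4a_2}}\big)\ge\tfrac15 .
$$
*If the gaps $\tau_q-\tau_{q-1}$, $q\ge2$, are bounded away from zero, then also*
$$
\sup_{\vartheta\in\mathcal F}\Pr_\vartheta\big(\|\bar H-H\|_{L_2}\ge cn^{-1/3}\big)\ge\tfrac15 .
$$

Condition 5 asks for identifiability, and for positive information about $(\theta,\beta)$ after the baseline and commutator directions are removed. It can be verified from the design.

**Theorem 3.** *Assume Conditions 1, 3 and 4, together with the following.*

*(i) Some transition joins two transient states, and no state has more than one absorbing direct successor.*

*(ii) There are $0<s_1<t_1<t_2\le\tau$ such that, almost surely, for each transient $j$ and each Borel set $I\subset(0,s_1)\times(t_1,t_2)$,*
$$
E\Big[1(S_0=j)\sum_{1\le q<q'\le Q}1\{(\tau_q,\tau_{q'})\in I\}\,\Big|\,x\Big]\ge\mathrm{Leb}(I)/C_1 .
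$$

*(iii) $\mathrm{var}\{a^{\mathrm T}X(0)+\langle g,M\rangle\}\ge|a|^2/C_1$ for all $a$ and $g$.*

*Then Condition 5 holds at every $\vartheta_0\in\mathcal F$, with a common constant.*

Assumption (i) covers every progressive chain with at least three states, and the illness–death model. The examination scheme in the simulations of QKG satisfies (ii), Condition 4 and the gap requirement. For such designs, Theorems 1–3 determine all three minimax rates over $\mathcal F$.

Our conditions and those of QKG are not nested.

- **Dropped.** We need no eigenvalue gaps, no Hölder continuity of $M$, no continuity of $h_e$ and no smoothness of the examination densities.
- **Added for the covariates.** We bound $\lambda_l$ from above, control a sixth moment of $M$ in every direction, and impose moment conditions on $X$.
- **Added for the design.** We bound the examination intensity from above and below, and examination times may not depend on states seen after baseline. The graph is acyclic, as in Gu et al. (2024), whose results the proof of (1) invokes.
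- **Replaced.** Condition 5 takes the place of their noncollinearity, identifiability and information conditions.

## 5. Discussion

In this model the scalar effects are estimable at the parametric rate, and the imaging effects at the same rate as in functional linear regression. Interval censoring and the random effect do not slow either rate, even when the baseline intensities are merely bounded above and below.

The upper bounds concern the estimator of Section 3. We have not determined the exact rate of the pseudo likelihood estimator of QKG, and we do not claim that $\Omega$ is the semiparametric efficiency bound. The tuning sequences are asymptotic choices, and their finite-sample behavior has not been studied.

---

# Supplementary Material

## S.1. Conditions

Write $\|x\|=\|M\|_{L_2}+\|X\|_\infty+\|X'\|_\infty$. For a function $F$ of one observation, put $\|F\|_{\mathbb P}=(E|F|^2)^{1/2}$, with estimated quantities held fixed. We abbreviate $p_{\vartheta_0}$ and $J_{\vartheta_0}$ to $p_0$ and $J_0$. The positive constants $c$ and $C$ may change between occurrences.

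**Condition 1.** $EM=0$ and $C_1^{-1}l^{-a_1}\le\lambda_l\le C_1l^{-a_1}$, where $a_1>1$.

**Condition 2.** $\vartheta_0\in\mathcal F$, where $a_2>1/2$ and $a_1+2a_2>3$.

**Condition 3.** The paths of $X$ are Lipschitz, $E\exp(t\|x\|)<\infty$ for all $t>0$, and $E\langle g,M\rangle^6\le C_1\|g\|_\Sigma^6$ for all $g$.

**Condition 4.** $1\le Q\le C_1$. Almost surely, for each Borel set $I\subset(0,\tau]$ and each transient $j$,
$$
E\Big\{\sum_q1(\tau_q\in I)\,\Big|\,x\Big\}\le C_1\nu(I),\qquad
E\Big\{1(S_0=j)\sum_q1(\tau_q\in I)\,\Big|\,x\Big\}\ge\nu(I)/C_1 .
$$

**Condition 5.** (a) If $\vartheta\in\mathcal A$ and $p_\vartheta=p_0$ almost surely, then $\theta=\theta_0$ and $\|\beta-\beta_0\|_\Sigma=0$. (b) For some $c_0>0$ and all directions $u$, $\|J_0u\|_{\mathbb P}\ge c_0(|\alpha|+\|g\|_\Sigma)$.

Condition 3 holds, for example, when $M$ is Gaussian and $X$ is uniformly bounded and uniformly Lipschitz.

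## S.2. Lemmas

Define
$$
\delta(\vartheta,\vartheta_1)=|\theta_1-\theta|+\|\beta_1-\beta\|_\Sigma+\|H_1-H\|_\nu .
$$
The symbol $W$ denotes a generic variable $C\exp\{C(\|x\|+|\zeta|)\}$, and $\bar W=E_\zeta W$. Both have moments of all orders.

**Lemma 1.** *Assume Conditions 3 and 4. Let $\vartheta,\vartheta_1\in\mathcal A$, $\delta=\delta(\vartheta,\vartheta_1)$ and $\Delta=H_1-H$.*

*(a) $\|J_\vartheta u\|_{\mathbb P}\le C\|u\|$ and $|J_\vartheta u|\le\bar W\mathcal N(u)$, where*
$$
\mathcal N(u)=|\alpha|+|\langle g,M\rangle|+\sum_q|f(\tau_q)|+\mathrm{pen}(u)^{1/2}.
$$

*(b) $\|p_{\vartheta_1}-p_\vartheta\|_{\mathbb P}\le C\delta$ and $|p_{\vartheta_1}-p_\vartheta|\le\bar W(|\theta_1-\theta|+\|\beta_1-\beta\|_{L_2}+\|\Delta\|_\infty)$.*

*(c) $\|(J_{\vartheta_1}-J_\vartheta)u\|_{\mathbb P}\le C\delta^{2/3}\|u\|$.*

*(d) Let $\bar u=(\theta_1-\theta,\beta_1-\beta,\Delta,\bar\kappa)$ with $\bar\kappa_{ee'}=-(h_e+h_{e1})\Delta_{e'}/2$. Then $\|\bar u\|\le C\delta$ and*
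$$
\|p_{\vartheta_1}-p_\vartheta-J_\vartheta\bar u\|_{\mathbb P}\le C\delta^{5/3}.
$$

*Proof.* The entries of $P$ lie in $[0,1]$, and $|V_e|+|V_e'|\le W$. Thus (3) gives the pointwise bound in (a). Hölder's inequality, Condition 3 and the upper bound in Condition 4 give the norm bound.

Suppose $f$ is Lipschitz on $[0,\tau]$. The forward and backward equations give
$$
\partial_v\{P(s,v)V_{e'}f_{e'}P(v,t)\}=P(s,v)\Big(f_{e'}'V_{e'}+f_{e'}V_{e'}'+\sum_eh_ef_{e'}[V_e,V_{e'}]\Big)P(v,t).
$$
Integrating this identity turns (3) into
$$
D(s,t)=\int_s^tP(s,v)\Big(\sum_e\{(\eta_e+\dot\sigma\zeta)h_e+f_e'\}V_e+\sum_{e,e'}(\kappa_{ee'}+h_ef_{e'})[V_e,V_{e'}]\Big)P(v,t)\,dv.\tag{S1}
$$

For $\epsilon\in[0,1]$, the point $\vartheta^\epsilon=\vartheta+\epsilon(\vartheta_1-\vartheta)$ lies in $\mathcal A$. Put $u^\epsilon=(\theta_1-\theta,\beta_1-\beta,\Delta,\kappa^\epsilon)$ with $\kappa^\epsilon_{ee'}=-h^\epsilon_e\Delta_{e'}$. At $(\vartheta^\epsilon,u^\epsilon)$ the commutators in (S1) vanish. What remains is Duhamel's formula for $\partial_\epsilon P$ (Gill and Johansen, 1990). Hence, exactly,
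$$
p_{\vartheta_1}-p_\vartheta=\int_0^1J_{\vartheta^\epsilon}u^\epsilon\,d\epsilon,\qquad\|u^\epsilon\|\le C\delta.\tag{S2}
$$
Together with (a), this proves (b).

For (c), put $\mathcal E=|\theta_1-\theta|+|\langle\beta_1-\beta,M\rangle|+\|\Delta\|_\infty$. Formula (3) for $\partial_\epsilon P$ shows that $P$ changes by at most $W\mathcal E$ between $\vartheta$ and $\vartheta_1$, uniformly in its time arguments. The same holds for $V_e$ and $V_e'$.

Apart from its effect on $P$, the baseline enters (3) only through
$$
\int_s^tP(s,v)\{\eta_e(v)+\dot\sigma\zeta\}V_e(v)P(v,t)\,dH_e(v).
$$
The integrand and its Lipschitz constant are bounded by $W\mathcal N(u)$. By integration by parts, replacing $H_e$ with $H_{e1}$ changes the integral by at most $W\mathcal N(u)\|\Delta\|_\infty$. Therefore
$$
|(J_{\vartheta_1}-J_\vartheta)u|\le\bar W\mathcal E\,\mathcal N(u).
$$
Each $\Delta_e$ is $B$-Lipschitz and vanishes at zero, so $\|\Delta_e\|_\infty^3\le3B\|\Delta_e\|_{L_2}^2$. As $\delta$ is bounded on $\mathcal A$, we get $(E\mathcal E^6)^{1/6}\le C\delta^{2/3}$. Hölder's inequality and Condition 4 now give (c).

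Finally, $\bar u=\int_0^1u^\epsilon d\epsilon$. By (S2), the remainder in (d) equals $\int_0^1(J_{\vartheta^\epsilon}-J_\vartheta)u^\epsilon d\epsilon$, and (c) bounds it. ∎

**Lemma 2.** *Under Conditions 1–5, $\delta(\vartheta,\vartheta_0)\le C\|p_\vartheta-p_0\|_{\mathbb P}$ for all $\vartheta\in\mathcal A$. The constant is uniform over $\mathcal F$ when Condition 5 holds there with a common $c_0$.*

*Proof.* Write $\Delta=H-H_0$, $\delta=\delta(\vartheta,\vartheta_0)$ and $\delta_1=|\theta-\theta_0|+\|\beta-\beta_0\|_\Sigma$. Choose $L$ with $\Pr(\|x\|\le L)\ge1/2$, and fix $x$ with $\|x\|\le L$.

Let $P^\epsilon$ correspond to $(\theta_0,\beta_0,H_0+\epsilon\Delta)$, and put $F(t)=E_\zeta\{P^1(0,t)-P^0(0,t)\}$. Formula (3) for $\partial_\epsilon P^\epsilon$ gives
$$
F(t)=\Big[\int_0^1E_\zeta\{zP^\epsilon(0,t)\}\,d\epsilon\Big]\sum_ew_e(t)\Delta_e(t)G_e+O\Big(\int_0^t|\Delta|\Big).
$$
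The bracketed matrix is bounded and upper triangular, with diagonal bounded away from zero. The $G_e$ are linearly independent. Hence $|\Delta(t)|\le C|F(t)|+C\int_0^t|\Delta|$, and Gronwall's inequality gives $\|\Delta\|_\nu\le C\|F\|_\nu$.

The absorbing rows of $F$ vanish. Each entry in row $S_0$ of $F(\tau_q)$ is a sum of coordinates of $p_{(\theta_0,\beta_0,H)}-p_0$. Averaging over $x$ and using Condition 4 and Lemma 1(b), we obtain
$$
\|\Delta\|_\nu\le C\|p_{(\theta_0,\beta_0,H)}-p_0\|_{\mathbb P}\le C(\|p_\vartheta-p_0\|_{\mathbb P}+\delta_1).\tag{S3}
$$
Condition 5(b) and Lemma 1(d) give $c_0\delta_1\le\|p_\vartheta-p_0\|_{\mathbb P}+C\delta^{5/3}$. Thus $\delta\le C\|p_\vartheta-p_0\|_{\mathbb P}+C\delta^{5/3}$, which proves the claim for $\delta$ below a fixed $\delta_*>0$.

The set $\mathcal A$ is compact in the semimetric $\delta$, by the Arzelà–Ascoli theorem and compactness of $\Sigma$. The map $\vartheta\mapsto\|p_\vartheta-p_0\|_{\mathbb P}$ is continuous. By Condition 5(a) and (S3), it vanishes only where $\delta=0$. It is therefore bounded below on $\{\delta\ge\delta_*\}$. For uniformity, apply this argument on the compact set $\mathcal A\times\mathcal F$. ∎

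**Lemma 3.** *Assume Conditions 1–3. With probability tending to one, for all $r\le R$,*
$$
\|\hat\Pi_rg\|_{L_2}^2\le2\lambda_r^{-1}\|g\|_\Sigma^2\quad(g\in\hat{\mathcal S}_R),\qquad
\|g\|_\Sigma^2\le2\lambda_r\|g\|_{L_2}^2\quad(g\perp\hat{\mathcal S}_r).\tag{S4}
$$
*Moreover, for any deterministic sequence $r\le R$, uniformly over $\mathcal F$,*
$$
\|(I-\hat\Pi_r)\beta_0\|_{L_2}=O_p(r^{1/2-a_2}+n^{-1/2}).\tag{S5}
$$

*Proof.* Put $\Sigma_r=\Sigma+\lambda_rI$. Since $\sum_l\lambda_l/(\lambda_l+\lambda_r)\le Cr$, Minkowski's inequality gives $E\|\Sigma_r^{-1/2}M\|_{L_2}^4\le Cr^2$. Consequently,
$$
E\|\Sigma_R^{-1/2}(\hat\Sigma-\Sigma)\Sigma_R^{-1/2}\|_{\mathrm{HS}}^2\le CR^2/n\to0,\qquad
E\|\Sigma_r^{-1/2}(\hat\Sigma-\Sigma)\phi_l\|_{L_2}^2\le Cr\lambda_l/n.\tag{S6}
$$
We may therefore work on the event $-\Sigma_R/8\preceq\hat\Sigma-\Sigma\preceq\Sigma_R/8$. There, the min–max principle gives $|\hat\lambda_l-\lambda_l|\le\lambda_l/4$ for $l\le R$.

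For $g\in\hat{\mathcal S}_R$ we have $\lambda_R\|g\|_{L_2}^2\le\frac43\langle\hat\Sigma g,g\rangle$, so
$$
\langle\hat\Sigma g,g\rangle\le\tfrac98\|g\|_\Sigma^2+\tfrac16\langle\hat\Sigma g,g\rangle .
$$
Combining this with $\hat\lambda_r\|\hat\Pi_rg\|_{L_2}^2\le\langle\hat\Sigma g,g\rangle$ gives the first part of (S4). For $g\perp\hat{\mathcal S}_r$ we have $\frac78\|g\|_\Sigma^2\le(\hat\lambda_r+\lambda_R/8)\|g\|_{L_2}^2$, which gives the second.

Write $\hat\Pi^\perp=I-\hat\Pi_r$. By (S4), the operator $\hat\Pi^\perp\Sigma_r^{1/2}$ has norm at most $(3\lambda_r)^{1/2}$. Choose $c$ so that $\lambda_l\ge3\lambda_r$ for $l\le cr$. For such $l$ we have $\hat\lambda_r\le\lambda_l/2$, and the identity $(\lambda_lI-\hat\Sigma)\hat\Pi^\perp\phi_l=\hat\Pi^\perp(\Sigma-\hat\Sigma)\phi_l$ yields
$$
\|\hat\Pi^\perp\phi_l\|_{L_2}\le2\lambda_l^{-1}(3\lambda_r)^{1/2}\|\Sigma_r^{-1/2}(\hat\Sigma-\Sigma)\phi_l\|_{L_2}.
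$$
Splitting the expansion of $\beta_0$ at $cr$ and using (S6),
$$
\|\hat\Pi^\perp\beta_0\|_{L_2}\le Cr^{1/2-a_2}+O_p\Big(n^{-1/2}r^{(1-a_1)/2}\sum_{l\le r}l^{a_1/2-a_2}\Big).
$$
If $a_2<1+a_1/2$, the last term is $O_p(rn^{-1/2}r^{1/2-a_2})$, and $rn^{-1/2}\to0$. Otherwise the sum is at most $1+\log r$, and the term is $O_p(n^{-1/2})$. ∎

**Lemma 4.** *(a) Let $\ell_\vartheta$ be uniformly bounded losses and $d$ a semimetric, with $E(\ell_\vartheta-\ell_{\vartheta_0})=d(\vartheta,\vartheta_0)^2$ and $\|\ell_\vartheta-\ell_{\vartheta_1}\|_{\mathbb P}\le Cd(\vartheta,\vartheta_1)$. Suppose the $L_2$ bracketing integral of $\{\ell_\vartheta:\vartheta\in\mathcal A_n\}$ up to $t$ is at most $\mathcal J_n(t)$, where $\mathcal J_n(t)/t$ is nonincreasing and $\mathcal J_n(t_n)\le Cn^{1/2}t_n^2$. Then the empirical risk minimizer over $\mathcal A_n$ is at distance $O_p\{t_n+\inf_{\mathcal A_n}d(\cdot,\vartheta_0)\}$ from $\vartheta_0$, uniformly over problems with the same constants.*

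*(b) Let $T_i$ be independent and identically distributed $N\times N$ matrices with $0\preceq T_i\preceq bI$ and $ET_i\preceq I$. For $0<t\le1$,*
$$
\Pr\Big\{\Big\|n^{-1}\sum_{i=1}^n(T_i-ET_i)\Big\|_{\mathrm{op}}>t\Big\}\le2N\exp\{-nt^2/(3b)\}.
$$

*(c) Suppose $N+1\ge3$ parameters are pairwise at distance at least $2s$. Suppose the Kullback–Leibler divergence of each sample law from the first is at most $(\log N)/16$. Then any estimator has error at least $s$ with probability at least $1/5$ under one of them.*

*(d) For $r\ge8$, the cube $\{0,1\}^r$ contains at least $2^{r/8}+1$ vectors, including zero, at pairwise Hamming distance at least $r/8$.*

These are known results. Part (a) combines Theorem 3.4.1 and Lemma 3.4.2 of van der Vaart and Wellner (1996). Part (b) follows from Theorem 1.4 of Tropp (2012). Parts (c) and (d) are Theorem 2.5 and Lemma 2.9 of Tsybakov (2009).

## S.3. Proof of Theorem 1

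It suffices to treat one rotation and average at the end. We first bound the pilot error, then reduce (4) to a linear model with negligible bias, and finally read off the results for $\theta$ and $\beta$. Under the last hypothesis of the theorem, every estimate is uniform over $\mathcal F$, except for the identification of the limit in Step 4.

*Step 1. The pilot estimator.* Condition on the first fold. Apply Lemma 4(a) with $\ell_\vartheta=|Y-p_\vartheta|^2$ and $d(\vartheta,\vartheta_1)=\|p_\vartheta-p_{\vartheta_1}\|_{\mathbb P}$.

In the metric $|\theta|+\|\beta\|_{L_2}+\|H\|_\infty$, the $t$-entropy of $\mathcal A_n$ is at most $C\{t^{-1}+r_0\log(3+t^{-1})\}$. The pointwise bound in Lemma 1(b) turns coverings into brackets. We may thus take
$$
\mathcal J_n(t)=C\big[t^{1/2}+t\{r_0\log(3+t^{-1})\}^{1/2}\big],\qquad t_n=n^{-1/3}.
$$

Lemma 3 gives
$$
\|(I-\hat\Pi_r)\beta_0\|_\Sigma=O_p\big(r^{-(a_1+2a_2-1)/2}+r^{-a_1/2}n^{-1/2}\big).\tag{S7}
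$$
Because $a_1+2a_2>3$, this is $o_p(n^{-1/3})$ for $r=r_0$ and $o_p(n^{-1/2})$ for $r=R$.

The parameter formed from $\theta_0$, $\hat\Pi_{r_0}\beta_0$ and the linear interpolant of $H_0$ belongs to $\mathcal A_n$. Its $\delta$-distance from $\vartheta_0$ is $O_p(n^{-1/3})$. Lemmas 1(b), 2 and 4(a) therefore give
$$
\delta(\tilde\vartheta,\vartheta_0)=O_p(n^{-1/3}),\tag{S8}
$$
which proves part (b).

*Step 2. The Gram form.* Define
$$
\Gamma_0(u)=\|J_0u\|_{\mathbb P}^2+\rho\,\mathrm{pen}(u),\qquad\Gamma(u)=\|\tilde Ju\|_{\mathbb P}^2+\rho\,\mathrm{pen}(u).
$$
Condition 5(b) gives
$$
\Gamma_0(u)\ge c(|\alpha|^2+\|g\|_\Sigma^2)+\rho\,\mathrm{pen}(u)\ge c\rho\|u\|^2.\tag{S9}
$$
By Lemma 1(c) and (S8), uniformly in $u$,
$$
\|(\tilde J-J_0)u\|_{\mathbb P}^2\le O_p(n^{-4/9})\|u\|^2\le O_p(n^{-2/45})\,\Gamma_0(u).\tag{S10}
$$
Hence $\Gamma=\{1+o_p(1)\}\Gamma_0$.

Now condition on the first two folds, on the event where (S4) holds and $\Gamma\ge\Gamma_0/2$. Take a $\|\cdot\|_\Sigma$-orthonormal basis $\chi_1,\dots,\chi_R$ of $\hat{\mathcal S}_R$, and put $\Upsilon=\sum_l\langle\chi_l,M\rangle^2$. Condition 3 gives $E\Upsilon^3\le CR^3$.

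For $u\in\mathcal U_n$ we have $|\langle g,M\rangle|^2\le\Upsilon\|g\|_\Sigma^2$ and $\|f\|_\infty^2\le Cm\|f\|_\nu^2$. Also $m/\rho\le Cn^{0.91}$. Lemma 1(a) and (S9) thus imply
$$
|\tilde Ju|^2\le\bar W^2(\Upsilon+n^{0.91})\,\Gamma(u).
$$
Let $T$ be the matrix of the form $u\mapsto|\tilde Ju|^2$ in a $\Gamma$-orthonormal basis of $\mathcal U_n$. Then $ET\preceq I$ and $\|T\|_{\mathrm{op}}\le\bar W^2(\Upsilon+n^{0.91})$.

By Markov's inequality, the event $\mathcal G=\{\bar W^2\le n^{0.01},\ \Upsilon\le n^{0.9}\}$ fails with probability $\pi_n=o(n^{-1})$. So it holds for all third-fold subjects with probability tending to one. Hölder's inequality gives
$$
E\{\|T\|_{\mathrm{op}}1(\mathcal G^c)\}\le C(R\pi_n^{1/2}+n^{0.91}\pi_n^{0.95})\to0 .
$$
Apply Lemma 4(b) to $T1(\mathcal G)$, with $b=Cn^{0.92}$ and $N\le Cn$. We conclude that
$$
\hat\Gamma(u)=\{1+o_p(1)\}\Gamma_0(u)\quad\text{uniformly over }\mathcal U_n.\tag{S11}
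$$

*Step 3. Reduction to a linear model.* Let $\bar u$ be the direction of Lemma 1(d) leading from $\tilde\vartheta$ to $\vartheta_0$. By (S8),
$$
\|p_0-p_{\tilde\vartheta}-\tilde J\bar u\|_{\mathbb P}=O_p(n^{-5/9}).
$$
Form $u^*\in\mathcal U_n$ from $\bar u$ by replacing $\beta_0$ with $\hat\Pi_R\beta_0$, and $\Delta,\bar\kappa$ with their cell averages $f^*,\kappa^*$. Each replacement changes $\tilde J\bar u$ by $o_p(n^{-1/2})$ in norm:

- For $\beta_0$, this follows from (S7) and Lemma 1(a).
- For $\Delta$, it follows from $\|\Delta-f^*\|_\infty\le C/m$.
- For $\bar\kappa$, boundedness gives $\sup_t|\int_0^t(\bar\kappa-\kappa^*)|\le C/m$. In (3), $\kappa$ is integrated against a function whose supremum and Lipschitz constant are at most $W$. Integration by parts bounds the change by $\bar W/m$.

With $\varepsilon=Y-p_0$, we obtain
$$
Y-p_{\tilde\vartheta}=\tilde Ju^*+\varepsilon+\mathcal R,\qquad\|\mathcal R\|_{\mathbb P}=o_p(n^{-1/2}),\qquad\rho\,\mathrm{pen}(u^*)=O_p(n^{-16/15}).
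$$

We use the same symbols for quadratic forms and their bilinear forms. The normal equations of (4) give $\hat u-u^*=u^{\mathrm s}+u^{\mathrm b}$, where for all $u\in\mathcal U_n$,
$$
\hat\Gamma(u^{\mathrm s},u)=\mathbb P_n\varepsilon^{\mathrm T}\tilde Ju,\qquad
\hat\Gamma(u^{\mathrm b},u)=\mathbb P_n\mathcal R^{\mathrm T}\tilde Ju-\rho\,\mathrm{pen}(u^*,u).
$$
The Cauchy–Schwarz and conditional Markov inequalities give
$$
\hat\Gamma(u^{\mathrm b})\le\mathbb P_n|\mathcal R|^2+\rho\,\mathrm{pen}(u^*)=o_p(n^{-1}).\tag{S12}
$$

Let $\mathcal Z$ be the σ-field generated by the first two folds and the third-fold $Z_i$. Given $\mathcal Z$, the form $\hat\Gamma$ is fixed, and the third-fold $\varepsilon_i$ are independent, centered and bounded.

*Step 4. The scalar parameters.* Fix a vector $a$, and write $\alpha(u)$ for the first component of $u$. Define $\hat v,v_0\in\mathcal U_n$ by
$$
\hat\Gamma(\hat v,u)=\Gamma_0(v_0,u)=a^{\mathrm T}\alpha(u),\qquad u\in\mathcal U_n .
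$$
By (S9) and (S11), $\Gamma_0(v_0)\le C|a|^2$ and $\hat\Gamma(\hat v-v_0)=o_p(1)$. With (S12), this gives
$$
a^{\mathrm T}(\check\theta-\theta_0)=\mathbb P_n\varepsilon^{\mathrm T}\tilde J\hat v+o_p(n^{-1/2}).
$$
The leading term has conditional variance at most $\hat\Gamma(\hat v)/n_0$. This proves the uniform root-$n$ bound.

By Condition 5(b), the map $J_0u\mapsto a^{\mathrm T}\alpha(u)$ is a well-defined bounded linear functional. Let $\psi_a$ be its Riesz representer in the closure of the range of $J_0$, so that $E\psi_a^{\mathrm T}J_0u=a^{\mathrm T}\alpha(u)$. Completing the square shows that $v_0$ minimizes
$$
\|J_0u-\psi_a\|_{\mathbb P}^2+\rho\,\mathrm{pen}(u)
$$
over $\mathcal U_n$.

Every fixed direction is a limit in probability, in $\|\cdot\|$, of elements of $\mathcal U_n$. For $g$ this follows from (S4), and for $f,\kappa$ from approximation by step functions. Since $\rho\to0$, the minimum above tends to zero in probability.

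By (S10), $\|\tilde Jv_0-\psi_a\|_{\mathbb P}=o_p(1)$. The function $\tilde Jv_0$ does not depend on the third fold, so
$$
\mathbb P_n|\tilde J\hat v-\psi_a|^2\le2\hat\Gamma(\hat v-v_0)+2\mathbb P_n|\tilde Jv_0-\psi_a|^2=o_p(1).\tag{S13}
$$
Computing the variance given $\mathcal Z$, we may replace $\tilde J\hat v$ by $\psi_a$ in the expansion. Averaging over the rotations gives
$$
a^{\mathrm T}(\hat\theta-\theta_0)=n^{-1}\sum_{i=1}^n\varepsilon_i^{\mathrm T}\psi_a(Z_i)+o_p(n^{-1/2}).
$$
Since $\psi_a$ is linear in $a$, the central limit theorem applies with $a^{\mathrm T}\Omega a=E(\varepsilon^{\mathrm T}\psi_a)^2$.

Next, $a^{\mathrm T}\check\Omega a=\mathbb P_n\{(Y-p_{\tilde\vartheta})^{\mathrm T}\tilde J\hat v\}^2$. The residuals are bounded, so (S13) lets us replace $\tilde J\hat v$ by $\psi_a$. Dominated convergence lets us replace $p_{\tilde\vartheta}$ by $p_0$. Hence $\check\Omega\to\Omega$ in probability.

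Suppose $a^{\mathrm T}\Omega a=0$. Then, for almost every $Z$, the vector $\psi_a(Z)$ is constant over the histories of positive probability. For $u=(a,0,0,0)$, the vector $J_0u$ is a two-sided derivative of probability vectors. It sums to zero and vanishes on histories of probability zero. Thus $|a|^2=E\psi_a^{\mathrm T}J_0u=0$, which completes part (a).

*Step 5. The functional coefficients.* By (S4), (S9) and (S11), with probability tending to one,
$$
\hat s_r\le Cr^{(a_1+1)/2}n^{-1/2}\qquad\text{for all }r\le R.\tag{S14}
$$

The $g$-component of $\hat u-u^*$ is $\check\beta-\hat\Pi_R\beta_0$. Let $\xi\in\mathbb R^N$, with $N=|\mathcal D|r$, collect the coefficients of $\hat\phi_1,\dots,\hat\phi_r$ in the $g$-component of $u^{\mathrm s}$. For $a\in\mathbb R^N$, we can write $a^{\mathrm T}\xi=\mathbb P_n\varepsilon^{\mathrm T}\tilde Jv$ with a $\mathcal Z$-measurable $v$ satisfying $\hat\Gamma(v)\le\hat\omega_r|a|^2$.

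Given $\mathcal Z$, each variable $\varepsilon^{\mathrm T}\tilde Jv$ ranges over an interval of length at most $2^{1/2}|\tilde Jv|$. Hoeffding's lemma gives
$$
E\{\exp(a^{\mathrm T}\xi)\mid\mathcal Z\}\le\exp\{\hat\omega_r|a|^2/(4n_0)\}.
$$
Integrating over $a\sim N(0,n_0\hat\omega_r^{-1}I)$ yields $E[\exp\{n_0|\xi|^2/(2\hat\omega_r)\}\mid\mathcal Z]\le2^{N/2}$. By Markov's inequality,
$$
\Pr(|\xi|>\hat s_r/2\mid\mathcal Z)\le0.9^{\,r}.
$$
These probabilities have a sum over $r\ge r_n$ that tends to zero. By (S12), the contribution of $u^{\mathrm b}$ is at most $\{\hat\omega_r\hat\Gamma(u^{\mathrm b})\}^{1/2}\le\hat s_r/2$ for all $r$, with probability tending to one. Hence, with probability tending to one,
$$
\|\hat\Pi_r(\check\beta-\beta_0)\|_{L_2}\le\hat s_r\qquad\text{for all }r_n\le r\le R.\tag{S15}
$$
Part (c) follows from (S5), (S14) and (S15).

For part (d), take $r_n=\lceil n^{1/(a_1+2a_2)}\rceil$, which is at most $R$ for large $n$. Put $b=\|(I-\hat\Pi_{r_n})\beta_0\|_{L_2}$. On the event (S15) we have $\hat b_{r_n}\le b$, so $\hat b_{\hat r}+\hat s_{\hat r}\le b+\hat s_{r_n}$.

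- If $\hat r\le r_n$, the error of $\hat\Pi_{\hat r}\check\beta$ is at most $(\hat b_{\hat r}+\hat s_{r_n})+(\hat s_{r_n}+b)$.
- If $\hat r>r_n$, it is at most $\hat s_{\hat r}+b$.

In both cases the error is at most $2b+3\hat s_{r_n}$. By (S5) and (S14), this has the order stated in (d). ∎

**Remark (choice of $B$).** Compute the pilot for $B=2,\dots,n$, and select the value that minimizes the average third-fold Brier score plus $Bn^{-1/3}$. Let $B_0\ge2$ be the least integer for which $\vartheta_0\in\mathcal A$, and assume the conditions for $B_0$.

By Hoeffding's inequality, all these scores are within $O_p\{(\log n/n)^{1/2}\}$ of their conditional means. The excess mean score is $O_p(n^{-2/3})$ at $B_0$. It is bounded away from zero for $B<B_0$, by Lemma 2 and compactness, and it is nonnegative for $B>B_0$. So $B_0$ is selected with probability tending to one, and (a)–(d) continue to hold at $\vartheta_0$.

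## S.4. Proof of Theorem 2

Consider two Markov jump processes with the same initial state and intensities $\mu_e$ and $\mu_e^\circ$. By the counting process likelihood formula (Andersen et al., 1993, Section II.7) and the inequality $t\log t-t+1\le(t-1)^2$, the Kullback–Leibler divergence of the first from the second is at most
$$
\sum_e\int_0^\tau(\mu_e-\mu_e^\circ)^2/\mu_e^\circ\,dt.\tag{S16}
$$
Revealing $\zeta$ and the whole path can only increase the divergence. The expectation of (S16) therefore bounds the divergence for one observed subject.

We apply Lemma 4(c) three times, with the base point $\gamma=0$, $\sigma=1$, $\beta=0$, $h_e=1$. The constant $c_*>0$ is chosen small enough that all alternatives lie in $\mathcal F$ and the divergence requirement holds.

*Step 1. Scalar parameters.* Take $\sigma=1+kc_*n^{-1/2}$ for $k=0,1,2$. The sample divergences are at most $Cc_*^2$.

*Step 2. Functional coefficients.* Let $r=\lceil n^{1/(a_1+2a_2)}\rceil$. For one transition, take
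$$
\beta_e=c_*r^{-a_2}\sum_{l=1}^r\omega_l\phi_{r+l},
$$
with $\omega$ ranging over the set in Lemma 4(d). The pairwise distances are at least $cc_*r^{1/2-a_2}$. By (S16) and Condition 3, the sample divergences are at most
$$
CnE\{\exp\langle\beta_e,M\rangle-1\}^2\le Cn\|\beta_e\|_\Sigma^2\le Cc_*^2nr^{1-a_1-2a_2}\le Cc_*^2r.
$$

*Step 3. Baselines.* Let $r=\lceil n^{1/3}\rceil$, and divide $[\tau/2,\tau]$ into $r$ equal cells. Let $\Delta^\omega$ have a rescaled copy of a fixed smooth bump, of height $c_*/r$, on each cell with $\omega_l=1$. Set $H_e(t)=t+\Delta^\omega(t)$ for every $e$. The pairwise distances are at least $cc_*/r$.

All transitions share one baseline, so
$$
P(s,t)=\exp\Big[z\{t-s+\Delta^\omega(t)-\Delta^\omega(s)\}\sum_eG_e\Big].
$$
Given $(Z,\zeta)$, the observed states thus have the same law as for a process whose intensities on $(\tau_{q-1},\tau_q]$ all equal
$$
z\Big\{1+\frac{\Delta^\omega(\tau_q)-\Delta^\omega(\tau_{q-1})}{\tau_q-\tau_{q-1}}\Big\}.
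$$
Every interval with a nonzero numerator has length bounded away from zero. Applying (S16) to this second process bounds the sample divergences by $Cnc_*^2r^{-2}\le Cc_*^2r$. ∎

## S.5. Proof of Theorem 3

Let $\mathcal L(\mu)=E\exp(-z\mu)$, and let $\dot{\mathcal L}(\mu)=-\mu E\{\zeta z\exp(-z\mu)\}$ be its derivative in $\sigma$. Put
$$
A(t)=\sum_eG_e\int_0^tw_e\,dH_e,\qquad\Lambda_k=-A^{(k,k)}.
$$
Assumption (iii) and the triangle inequality give
$$
\mathrm{sd}\{a^{\mathrm T}X(0)+\langle g,M\rangle\}\ge c(|a|+\|g\|_\Sigma).\tag{S17}
$$

*Step 1. Identifiability.* Suppose $p_\vartheta=p_0$ almost surely. A subscript $0$ marks quantities computed at $\vartheta_0$. By Condition 4, assumption (ii) and continuity in time, the following agree under the two parameters for almost every $x$:

- $E_\zeta P(0,t)$, for all $t$;
- $E_\zeta\{P(0,s)^{(j,k)}P(s,t)^{(k,k)}\}$, on $(0,s_1)\times(t_1,t_2)$.

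For $e=(j,k)$,
$$
E_\zeta P(0,s)^{(j,k)}=E(z)w_e(0)H_e(s)+O(s^2).
$$
Since $H_{e0}(s)\ge s/C_1$, the nonrandom ratio $H_e(s)/H_{e0}(s)$ tends to $c_1w_{e0}(0)/w_e(0)$ as $s\to0$, where $c_1=E(z_0)/E(z)$. So $w_e(0)/w_{e0}(0)$ is almost surely constant. By (S17), $\gamma=\gamma_0$ and $\|\beta-\beta_0\|_\Sigma=0$.

Now let $(j,k)\in\mathcal D$ join two transient states. The two-time probability equals $-A^{(j,k)}(s)\mathcal L'\{\Lambda_k(t)\}+O(s^2)$. Letting $s\to0$ gives $c_1\mathcal L'(\Lambda_k)=\mathcal L_0'(\Lambda_{k0})$ on $(t_1,t_2)$.

Differentiating the identity $\mathcal L(\Lambda_k)=\mathcal L_0(\Lambda_{k0})$ then gives $\Lambda_k'=c_1\Lambda_{k0}'$ almost everywhere on $(t_1,t_2)$. Hence $\mathcal L_0(\mu)=\mathcal L(c_1\mu+c_2)$ on an interval, for some $c_2$.

By uniqueness of Laplace transforms, the density of $z_0$ at $y$ is $\exp(-c_2y/c_1)$ times the density of $c_1z$ at $y$. As $y\to0$, the logarithms of the two sides are asymptotic to $-(\log y)^2/(2\sigma_0^2)$ and $-(\log y)^2/(2\sigma^2)$. Thus $\sigma=\sigma_0$, which proves Condition 5(a).

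*Step 2. Three linearly independent functions.* From now on, all quantities are evaluated at $\vartheta_0$. Put
$$
\Psi=\dot{\mathcal L}'-\mathcal L''\dot{\mathcal L}/\mathcal L'=\mathcal L'\,(\dot{\mathcal L}/\mathcal L')'.
$$
We claim that $\Psi,\mathcal L',\mathcal L''$ are linearly independent on every interval in $(0,\infty)$. By analyticity, it suffices to consider $(0,\infty)$ itself.

Let $E_\mu$ denote expectation under the law of $\zeta$ tilted by $z\exp(-z\mu)$. Then $-\mathcal L''/\mathcal L'=E_\mu z$ is bounded and decreases strictly to zero. Also $\dot{\mathcal L}/\mathcal L'=\mu E_\mu\zeta$, and Jensen's inequality gives $\sigma E_\mu\zeta\le\log E_\mu z\to-\infty$. So $\dot{\mathcal L}/\mathcal L'$ grows faster than linearly in absolute value, and its derivative $\Psi/\mathcal L'$ is unbounded.

After division by $\mathcal L'$, the three functions are therefore unbounded, constant, and bounded but nonconstant, respectively. The claim follows.

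*Step 3. An inequality for fixed covariates.* By Lemma 1(a) and density, it suffices to prove Condition 5(b) for Lipschitz $f$ with $f(0)=0$. Fix $x$ with $\|x\|\le L$. Constants in this step may depend on $L$, but not on $x$, $u$ or $\vartheta_0\in\mathcal F$. Define
$$
F_e(t)=\int_0^t\eta_e\,dH_e+f_e(t),\qquad U(t)=\sum_eG_e\int_0^tw_e\,dF_e,
$$
$$
T(t)=\sum_{e,e'}[G_e,G_{e'}]\int_0^tw_ew_{e'}(\kappa_{ee'}+h_ef_{e'})\,dv.
$$
Then (S1) reads
$$
D(s,t)=\int_s^tP(s,v)\,d(\dot\sigma\zeta zA+zU+z^2T)(v)\,P(v,t).\tag{S18}
$$
The diagonal of $T$ is zero, because the $G_e$ are upper triangular.

For transient states $k$, and for transient pairs $j<k$, put
$$
d_k(t)=E_\zeta D(0,t)^{(k,k)},\qquad
d_{jk}(s,t)=E_\zeta\{D(0,s)^{(j,k)}P(s,t)^{(k,k)}+P(0,s)^{(j,k)}D(s,t)^{(k,k)}\}.
$$
By (S18), $D$ has zero row sums and satisfies $D(s,t)=D(s,v)P(v,t)+P(s,v)D(v,t)$. So, at examination times and for the matching initial state, $d_k$ and $d_{jk}$ are sums of coordinates of $J_0u$. Put
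$$
\bar d(s)=\sum_k\{|d_k(s)|+\|d_k\|_{L_2(t_1,t_2)}\}+\sum_{j<k}\|d_{jk}(s,\cdot)\|_{L_2(t_1,t_2)}.
$$
Condition 4 and assumption (ii) give
$$
\int_0^{s_1}\bar d(s)^2\,ds\le CE(|J_0u|^2\mid x).\tag{S19}
$$

Let $N(s)$ be the sum of the norms of the transient-by-transient blocks of $U(s)$ and $T(s)$. For all matrices occurring here, this block of a product is the product of the blocks. Integrating (S18) by parts gives, on this block,
$$
D(0,s)=\dot\sigma\zeta zA(s)+zU(s)+z^2T(s)+O\{\mathcal E(s)\},\qquad\mathcal E(s)=s^2|\dot\sigma|+sN(s)+\int_0^sN .
$$
Here and in the next display, the implied constants are polynomials in $z$ and $|\zeta|$. With $\mu=\Lambda_k(t)$, we also have
$$
P(0,s)=I+zA(s)+O(s^2),\qquad P(s,t)^{(k,k)}=\exp(-z\mu)+O(s),
$$
and, exactly,
$$
D(s,t)^{(k,k)}=zP(s,t)^{(k,k)}\big[U^{(k,k)}(t)-U^{(k,k)}(s)-\dot\sigma\zeta\{\mu-\Lambda_k(s)\}\big].
$$
Taking $s=0$ in the last formula and averaging over $\zeta$ gives
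$$
U^{(k,k)}(t)=\{\dot\sigma\dot{\mathcal L}(\mu)-d_k(t)\}/\mathcal L'(\mu).\tag{S20}
$$
Substitute these expressions into $d_{jk}$, and use $\dot{\mathcal L}'(\mu)=-E\{\zeta z(1-z\mu)\exp(-z\mu)\}$. The result is
$$
d_{jk}(s,t)=-\dot\sigma A^{(j,k)}(s)\Psi(\mu)-U^{(j,k)}(s)\mathcal L'(\mu)+T^{(j,k)}(s)\mathcal L''(\mu)+O\{|d_k(t)|+\mathcal E(s)\}.\tag{S21}
$$

The derivative of $\Lambda_k$ lies between two positive constants. Thus $\Lambda_k([t_1,t_2])$ is an interval of length at least $c$ inside a fixed compact subset of $(0,\infty)$. By Step 2 and compactness in $\sigma$ and the interval endpoints, the three functions of $t$ in (S21) have a uniformly positive definite Gram matrix in $L_2(t_1,t_2)$. Their coefficients are therefore bounded by $C\{\bar d(s)+\mathcal E(s)\}$.

By assumption (i), $A^{(j,k)}(s)\ge cs$ for at least one transient pair. Also, (S20) gives $|U^{(k,k)}(s)|\le C\{s|\dot\sigma|+|d_k(s)|\}$. Altogether,
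$$
s|\dot\sigma|+N(s)\le C\Big\{\bar d(s)+s^2|\dot\sigma|+sN(s)+\int_0^sN\Big\}.
$$
For $s\le s_0$ with $s_0$ small, the two middle terms are absorbed into the left side. Gronwall's inequality then gives
$$
|\dot\sigma|+\|N\|_{L_2(0,s_0)}\le C\|\bar d\|_{L_2(0,s_0)},
$$
where $C$ now also depends on $s_0$.

Each row of $U$ sums to zero and, by (i), has at most one nonzero entry in an absorbing column. Hence $|U|\le CN$. For $e=(j,k)$ we have $F_e(s)=\int_0^sw_e^{-1}\,dU^{(j,k)}$. Integration by parts and (S19) yield
$$
\dot\sigma^2+\sum_e\int_0^{s_0}F_e(s)^2\,ds\le CE(|J_0u|^2\mid x).\tag{S22}
$$

*Step 4. Averaging over the covariates.* Put $\iota_e=|\dot\gamma_e|+\|g_e\|_\Sigma$. By (S17), $\mathrm{sd}\{\eta_e(0)\}\ge c\iota_e$, and by Condition 3, $E\eta_e(0)^6\le C\iota_e^6$. We can therefore fix $L$, independently of $u$, so that
$$
\mathrm{sd}\{\eta_e(0)\mid\|x\|\le L\}\ge c\iota_e/2 .
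$$
On the event $\{\|x\|\le L\}$,
$$
F_e(s)=H_e(s)\eta_e(0)+f_e(s)+O(Ls^2\iota_e),
$$
and $f_e(s)$ is nonrandom. For sufficiently small $s_0$, the conditional standard deviation of $F_e(s)$ is thus at least $cs\iota_e$ on $(0,s_0)$. Averaging (S22) over this event gives
$$
\dot\sigma^2+\sum_e\iota_e^2\le C\|J_0u\|_{\mathbb P}^2 .
$$
This is Condition 5(b), with a constant that does not depend on $\vartheta_0\in\mathcal F$. ∎

## References

Andersen, P. K., Borgan, Ø., Gill, R. D. and Keiding, N. (1993). *Statistical Models Based on Counting Processes*. Springer.

Blanchard, G. and Mücke, N. (2018). Optimal rates for regularization of statistical inverse learning problems. *Found. Comput. Math.* **18**.

Dou, W. W., Pollard, D. and Zhou, H. H. (2012). Estimation in functional regression for general exponential families. *Ann. Statist.* **40**.

Elbers, C. and Ridder, G. (1982). True and spurious duration dependence: The identifiability of the proportional hazard model. *Rev. Econ. Stud.* **49**.

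Gill, R. D. and Johansen, S. (1990). A survey of product-integration with a view toward application in survival analysis. *Ann. Statist.* **18**.

Goldenshluger, A. and Lepski, O. (2011). Bandwidth selection in kernel density estimation: Oracle inequalities and adaptive minimax optimality. *Ann. Statist.* **39**.

Groeneboom, P. and Wellner, J. A. (1992). *Information Bounds and Nonparametric Maximum Likelihood Estimation*. Birkhäuser.

Gu, Y., Zeng, D., Heiss, G. and Lin, D. Y. (2024). Maximum likelihood estimation for semiparametric regression models with interval-censored multistate data. *Biometrika* **111**.

Hall, P. and Horowitz, J. L. (2007). Methodology and convergence rates for functional linear regression. *Ann. Statist.* **35**.

Honoré, B. E. (1993). Identification results for duration models with multiple spells. *Rev. Econ. Stud.* **60**.

Hucker, L. and Wahl, M. (2022). A note on the prediction error of principal component regression in high dimensions. arXiv:2212.04959.

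Kong, D., Ibrahim, J. G., Lee, E. and Zhu, H. (2018). FLCRM: Functional linear Cox regression model. *Biometrics* **74**.

Lou, Y., Du, M. and Sun, J. (2026). Simultaneous estimation and variable selection for linear transformation models in the presence of functional and missing covariates with the application to Alzheimer's disease. *Statist. Sinica*, doi:10.5705/ss.202026.0046.

Lou, Y., Du, M., Wu, Y. and Sun, J. (2026). Estimation of heterogeneous and functional Cox model. arXiv:2611.19170.

Lyons, T. J. (1998). Differential equations driven by rough signals. *Rev. Mat. Iberoam.* **14**.

Magnus, W. (1954). On the exponential solution of differential equations for a linear operator. *Comm. Pure Appl. Math.* **7**.

Qi, C., Kang, K. and Gu, Y. (2026). Semiparametric functional multistate modeling of Alzheimer's disease progression with imaging biomarkers. arXiv:2608.06734.

Qu, S., Wang, J.-L. and Wang, X. (2016). Optimal estimation for the functional Cox model. *Ann. Statist.* **44**.

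Schick, A. (1986). On asymptotically efficient estimation in semiparametric models. *Ann. Statist.* **14**.

Shen, X. (1997). On methods of sieves and penalization. *Ann. Statist.* **25**.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* **12**.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.
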